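# Worst-case variance of Latin hypercube sampling with dependence for Gaussian copulas, with applications in finance

Claude

*Autonomous unpublished manuscript*

**Abstract:** Latin hypercube sampling with dependence (LHSD) [Packham and Schmidt (2009)] uses ranks to stratify the marginals of a dependent sample. We ask by what factor its limit variance can exceed the Monte Carlo variance when the copula is Gaussian and the payoff is nondecreasing in each argument. Payoffs are taken to be locally Lipschitz, with gradients of at most exponential growth. For one Brownian path the factor is at most 5, whatever the number and position of the monitoring dates, and 5 cannot be replaced by a number below 11/3. For $d$ names with common correlation $\rho\in(0,1)$, the worst factor is asymptotic to an explicit constant times $(d/\sqrt{\log d})^{2\rho/(1+2\rho)}$. A first-to-default digital with a suitable default probability comes within a logarithm of this. For Asian basket calls on geometric Brownian motions with a common nonnegative correlation, LHSD is shown to reduce the limit variance in every dimension.

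**Keywords:** Monte Carlo simulation, variance reduction, Latin hypercube sampling, Gaussian copula, maximal inequalities

**JEL classification:** C15, C63, G13

## 1. Introduction

Suppose that a payoff is valued by simulation, that it increases with each risk factor, and that the risk factors are positively correlated. How much can be lost by stratifying their marginals? For independent factors nothing is lost, by the monotonicity theorem of [McKay *et al.* (1979)] for Latin hypercube sampling. For dependent factors one can replace each coordinate by its normalised rank. This is *Latin hypercube sampling with dependence (LHSD)*, suggested by [Stein (1987)] and analysed by [Packham and Schmidt (2009)].

Proposition 15 of the latter paper states a monotonicity theorem for the LHSD limit variance in two dimensions, under a positive dependence condition. Its authors expect their bivariate results to extend to higher dimensions. A related inequality for the empirical copula process is proved by [Genest and Segers (2010)] for bivariate left-tail decreasing copulas, and in higher dimensions at independence. A multivariate criterion is given in [Aistleitner *et al.* (2012), Theorem 3.3]. However, their condition (14) fails for every Gaussian copula with positive correlations in dimension $d\ge3$, as one sees by letting all their $\bar u^i$ tend to zero together. To our knowledge, the size of the possible loss under Gaussian copulas has not been studied.

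Let $X=(X^1,\dots,X^d)\sim \mathrm N(0,\Sigma)$, with $\Sigma$ a nonsingular correlation matrix. Denote by $\kappa(\Sigma)$ the supremum of the ratio $\sigma^2_{\rm LHSD}/\sigma^2_{\rm MC}$ of limit variances over nondecreasing, locally Lipschitz payoffs whose gradients grow at most exponentially. Throughout, the sample size tends to infinity first, with $d$ fixed.

Packham and Schmidt test LHSD on an Asian basket option and on a credit basket. In the first, the dimension comes mainly from the monitoring dates, and in the second from the names. These two sources of dimension turn out to have very different effects.

For a Brownian motion observed at finitely many dates, we prove that
$$\frac{11}{3}\le\sup_{d,\ t_1<\dots<t_d}\kappa(\Sigma)\le5 .$$
The exact supremum is not determined. Monotonicity is essential: for realised variance on $d$ equidistant dates the ratio is $(d-1)/2$.

For $d$ names with common correlation $\rho\in(0,1)$, the loss is unbounded. With $\gamma=2\rho/(1+2\rho)$, we prove that, as $d\to\infty$,
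$$\kappa(\Sigma)\sim\frac{2\rho^2\,\Gamma(1-\gamma)}{\sqrt{1+\rho^2+2\rho^3}+(1-\rho)\sqrt{1+2\rho}}\left(\frac{d}{\sqrt{4\pi\log d}}\right)^{\gamma}.$$
So the monotonicity theorem fails in both models, but for Brownian paths it survives up to a universal constant. We also show that no loss occurs if the partial derivatives of the payoff are nondecreasing and $\Sigma_{jk}\ge\Sigma_{ij}\Sigma_{ik}\ge0$ for all $i,j,k$. This covers the 2500-dimensional Asian example of Packham and Schmidt.

Section 2 expresses the limit variance through gradients. Brownian paths are treated in Section 3 and the one-factor copula in Section 4. Section 5 gives the criterion for variance reduction, and Section 6 returns to the two financial examples. The Central Limit Theorem that we need is proved in Appendix A.

## 2. Preliminaries

We write $\Phi$ and $\varphi$ for the standard Normal distribution function and density. The symbol $\|\cdot\|$ denotes the $L^2$ norm of a random variable, and the operator norm of a matrix or operator.

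### 2.1. *The LHSD estimator*

Let $X_1,\dots,X_n$ be independent copies of $X$, and let $r^j_{i,n}$ be the rank of $X_i^j$ among $X_1^j,\dots,X_n^j$. Set
$$V^j_{i,n}:=\frac{r^j_{i,n}-1/2}{n},\qquad \hat X^j_i:=\Phi^{-1}(V^j_{i,n}).$$
The LHSD estimator of $\mathbb Ef(X)$ is $n^{-1}\sum_i f(\hat X_i)$. The Monte Carlo limit variance is $\sigma^2_{\rm MC}=\operatorname{Var}f(X)$.

**Definition 1.** *A nonconstant function $f:\mathbb R^d\to\mathbb R$ is* admissible *if it is locally Lipschitz and $|\nabla f(x)|\le Ce^{C|x|}$ a.e., for some $C$. Its* additive correction *is $H(x):=\sum_jh_j(x^j)$, where $h_j$ is determined up to a constant by*
$$h_j'(x)=\mathbb E(\partial_jf(X)\mid X^j=x).$$

The function $H$ satisfies a growth bound of the same kind as $f$.

**Proposition 2.** *For admissible $f$,*
$$\frac1{\sqrt n}\sum_{i=1}^n\big(f(\hat X_i)-\mathbb Ef(X)\big)\xrightarrow{\mathcal L}\mathrm N(0,\sigma^2_{\rm LHSD}),\qquad \sigma^2_{\rm LHSD}=\operatorname{Var}\big(f(X)-H(X)\big).$$

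This is the classical linearisation of rank statistics, cf. [Ruymgaart *et al.* (1972)]. For independent components, $H$ is the orthogonal projection of $f$ onto the additive functions, up to a constant [Stein (1987)]. Under dependence the projection is oblique, which is why a loss can occur.

**Definition 3.** *The* worst-case ratio *$\kappa(\Sigma)$ is the supremum of $\sigma^2_{\rm LHSD}/\sigma^2_{\rm MC}$ over all admissible $f$ that are nondecreasing in each argument.*

### 2.2. *A gradient formula for the limit variance*

Put $\langle a,b\rangle_\Sigma:=a^{\mathsf T}\Sigma b$ and $|a|_\Sigma^2:=\langle a,a\rangle_\Sigma$. With $X'$ an independent copy of $X$, let
$$P_sF(x):=\mathbb EF\big(e^{-s}x+\sqrt{1-e^{-2s}}\,X'\big)$$
be the Ornstein–Uhlenbeck semigroup. For admissible $F,G$ we have $\nabla P_sF=e^{-s}P_s\nabla F$ and
$$\operatorname{Cov}(F(X),G(X))=2\int_0^\infty\mathbb E\langle\nabla P_sF(X),\nabla P_sG(X)\rangle_\Sigma\,\mathrm ds,\tag{1}$$
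see e.g. [Bakry *et al.* (2014), Sections 2.7 and 4.2].

**Proposition 4.** *Let $f$ be admissible, and set $\lambda^s:=\nabla P_sf(X)$ and $\tilde\lambda^s_j:=\mathbb E(\lambda_j^s\mid X^j)$. Then $\tilde\lambda^s=\nabla P_sH(X)$. Consequently,*
$$\sigma^2_{\rm MC}=2\int_0^\infty\mathbb E|\lambda^s|^2_\Sigma\,\mathrm ds,\qquad\sigma^2_{\rm LHSD}=2\int_0^\infty\mathbb E|\lambda^s-\tilde\lambda^s|^2_\Sigma\,\mathrm ds.\tag{2}$$

**Proof.** Let $Y=e^{-s}X+\sqrt{1-e^{-2s}}X'$, which has the law of $X$. The vector $(Y^k-\Sigma_{jk}Y^j)_k$ is independent of $(X^j,X'^j)$. Hence $\mathbb E(\partial_jf(Y)\mid X^j,X'^j)=h_j'(Y^j)$, and
$$\tilde\lambda_j^s=e^{-s}\,\mathbb E(\partial_jf(Y)\mid X^j)=e^{-s}\,\mathbb E(h_j'(Y^j)\mid X^j)=\partial_jP_sH(X).$$
Now apply Equation (1) to $f$ and to $f-H$. □

If $f$ is nondecreasing, all components of $\lambda^s$ and $\tilde\lambda^s$ are nonnegative.

**Corollary 5.** *If $\Sigma$ has nonnegative entries and $f$ is admissible and nondecreasing, then*
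$$\operatorname{Cov}(f(X),H(X))\ge\sum_j\operatorname{Var}h_j(X^j).$$

**Proof.** Discarding the off-diagonal terms gives $\mathbb E\langle\lambda^s,\tilde\lambda^s\rangle_\Sigma\ge\sum_j\mathbb E\lambda^s_j\tilde\lambda^s_j=\sum_j\mathbb E(\tilde\lambda_j^s)^2$. Integrate over $s$ and use Equation (1). □

For $d=2$ it follows that $\operatorname{Var}H(X)\le2\operatorname{Cov}(f(X),H(X))$. Thus $\kappa(\Sigma)\le1$, in agreement with [Packham and Schmidt (2009)].

## 3. Worst-case variance for Brownian paths

Let $W^1,\dots,W^m$ be standard Brownian motions whose correlation matrix $R$ is nonsingular and has nonnegative entries. Given dates $0=t_0<t_1<\dots<t_N$, let $\Sigma$ be the correlation matrix of the $d=mN$ variables $X^{a,j}:=W^a_{t_j}/\sqrt{t_j}$. For $m=1$, every nonsingular Gauss–Markov copula with positive correlations is of this form.

**Theorem 6.**

*(i) For all $N$ and all dates, $\kappa(\Sigma)\le5\|R\|$. In particular, $\kappa(\Sigma)\le5$ if $m=1$.*

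*(ii) For $m=1$, the supremum of $\kappa(\Sigma)$ over all $N$ and all dates is at least $11/3$.*

The upper bound rests on the following Lemma. Its proof combines the dual form of Doob's inequality [Burkholder *et al.* (1972)] with the idea, due to [Lyons and Zheng (1988)], of adding a forward and a backward martingale.

**Lemma 7.** *Let $Y_1,\dots,Y_N$ be a Markov chain. Let $\xi_1,\dots,\xi_N$ be arbitrary nonnegative, square-integrable random variables on the same probability space. Then*
$$\Big\|\sum_j\big(\xi_j-\mathbb E(\xi_j\mid Y_j)\big)\Big\|^2\le5\,\Big\|\sum_j\xi_j\Big\|^2.$$

**Proof.** Let $\mathcal F_j^+=\sigma(Y_1,\dots,Y_j)$ and $\mathcal F_j^-=\sigma(Y_j,\dots,Y_N)$. Put $\xi_j^\pm=\mathbb E(\xi_j\mid\mathcal F_j^\pm)$ and
$$\Lambda=\sum_j\xi_j,\qquad\Lambda^\pm=\sum_j\xi_j^\pm,\qquad K=\sum_j\mathbb E(\xi_j\mid Y_j).$$
By nonnegativity,
$$\|\Lambda^+\|^2\le2\sum_j\mathbb E\Big(\xi_j^+\sum_{l\le j}\xi_l^+\Big)=2\sum_j\mathbb E\Big(\xi_j\sum_{l\le j}\xi_l^+\Big)\le2\,\mathbb E(\Lambda\Lambda^+).$$
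This says that $\|\Lambda^+-\Lambda\|\le\|\Lambda\|$. Reversing time, $\|\Lambda^--\Lambda\|\le\|\Lambda\|$.

Next we claim that
$$\mathbb E(K\mid Y_j)=\mathbb E(K\mid\mathcal F_j^+)+\mathbb E(K\mid\mathcal F_j^-)-K.\tag{3}$$
It suffices to check this for a function of a single $Y_l$. One of the two conditional expectations on the right leaves such a function unchanged. By the Markov property, the other equals its conditional expectation given $Y_j$.

Multiply Equation (3) by $\xi_j$, take expectations and sum over $j$. This gives $\|K\|^2=\mathbb E\big((\Lambda^++\Lambda^--\Lambda)K\big)$, so that
$$\|K\|^2-\mathbb E(\Lambda K)=\mathbb E\big((\Lambda^+-\Lambda)K\big)+\mathbb E\big((\Lambda^--\Lambda)K\big)\le2\|\Lambda\|\,\|K\|.$$
Therefore
$$\|\Lambda-K\|^2=\|\Lambda\|^2+2\big(\|K\|^2-\mathbb E(\Lambda K)\big)-\|K\|^2\le\|\Lambda\|^2+4\|\Lambda\|\|K\|-\|K\|^2\le5\|\Lambda\|^2.\qquad\square$$

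**Proof of Theorem 6(i).** For $\mu\in\mathbb R^{mN}$ put $D_{a,l}\mu:=\sum_{j\ge l}\mu_{a,j}/\sqrt{t_j}$. By independence of Brownian increments,
$$|\mu|^2_\Sigma=\sum_l(t_l-t_{l-1})\sum_{a,b}R_{ab}\,(D_{a,l}\mu)(D_{b,l}\mu).$$
For fixed $s,a,l$, apply Lemma 7 to the chain $(X^{a,j})_{j\ge l}$ with $\xi_j=\lambda^s_{a,j}/\sqrt{t_j}$. Then
$$\begin{aligned}\mathbb E|\lambda^s-\tilde\lambda^s|^2_\Sigma&\le\|R\|\sum_l(t_l-t_{l-1})\sum_a\|D_{a,l}(\lambda^s-\tilde\lambda^s)\|^2\\&\le5\|R\|\sum_l(t_l-t_{l-1})\sum_a\|D_{a,l}\lambda^s\|^2\ \le\ 5\|R\|\,\mathbb E|\lambda^s|_\Sigma^2.\end{aligned}$$
The last step uses $R_{aa}=1$, $R_{ab}\ge0$ and $D_{a,l}\lambda^s\ge0$. The statement follows from Equation (2). □

From now on we write
$$\pi_j(x):=\mathbf P(X^k\le x\text{ for all }k\ne j\mid X^j=x).$$

**Proof of Theorem 6(ii).** Fix $T>0$ and $N\ge2$, and set $s_j=T(j-1)/(N-1)$. For $\theta>0$ choose
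$$t_j=e^{s_j/(4\theta^2)},\qquad f(x)=\exp\big(\theta\max_jx^j\big).$$
Then $\Sigma_{jk}=\exp(-|s_j-s_k|/(8\theta^2))$. We let $\theta\to\infty$, then $N\to\infty$, then $T\to\infty$. The scaling is the one familiar from Gaussian extremes [Pickands (1969)].

Let $Y(s)=B(s)-|s|/2$, with $B$ a two-sided Brownian motion. Given $X^j=2\theta+y$, the vector $(2\theta(X^k-X^j))_k$ is Gaussian, with means $2\theta(2\theta+y)(\Sigma_{jk}-1)$ and covariances $4\theta^2(\Sigma_{kl}-\Sigma_{jk}\Sigma_{jl})$. These converge to the means and covariances of $(Y(s_k-s_j))_k$, locally uniformly in $y$. In particular,
$$\pi_j(2\theta+y)\to p_j:=\mathbf P\big(Y(s_k-s_j)\le0\text{ for all }k\big).$$

Let $\mathbf Q_j$ have density $e^{2\theta X^j-2\theta^2}$ with respect to $\mathbf P$. Under $\mathbf Q_j$, the variable $X^j-2\theta$ is standard Normal. The vector above is again Gaussian with the same limit, so its exponential moments converge too.

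Since $h_j'(x)=\theta e^{\theta x}\pi_j(x)$, we may take
$$h_j(x)=e^{\theta x}\int_0^\infty e^{-u}\pi_j(x-u/\theta)\,\mathrm du .$$
Bounded convergence under $\mathbf Q_j$ gives $\|h_j(X^j)-p_je^{\theta X^j}\|^2=o(e^{2\theta^2})$. With $p:=\sum_jp_j$, it follows that
$$\begin{aligned}e^{-2\theta^2}\,\mathbb Ef(X)^2&=\sum_j\mathbf Q_j\big(X^j=\max_kX^k\big)\to p,\\ e^{-2\theta^2}\,\mathbb EH(X)^2&\to q:=\sum_{j,k}p_jp_k\,e^{-|s_j-s_k|/8},\\ e^{-2\theta^2}\,\mathbb E\big(f(X)H(X)\big)&\to\sum_jp_j\,\mathbb E\exp\Big(\tfrac12\max_kY(s_k-s_j)\Big)\le\tfrac83\,p.\end{aligned}$$
For the last bound, $\sup_sY(s)$ is the maximum of two independent standard exponential variables, and $\int_0^\infty e^{x/2}(2e^{-x}-2e^{-2x})\,\mathrm dx=8/3$. The squared means of $f(X)$ and $H(X)$ are $O(e^{\theta^2})$ and hence negligible. Thus
$$\lim_{\theta\to\infty}\frac{\sigma^2_{\rm LHSD}}{\sigma^2_{\rm MC}}\ge1-\frac{16}3+\frac qp.\tag{4}$$

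The measure $\nu=\frac12(\delta_0+\delta_T)+\frac1{16}\mathrm dt$ on $[0,T]$ satisfies $\int e^{-|s-t|/8}\nu(\mathrm dt)=1$ for $s\in[0,T]$. The kernel is positive definite. Applying the Cauchy–Schwarz inequality to $\nu$ and $\sum_jp_j\delta_{s_j}$ therefore gives $p^2\le q\,(1+T/16)$.

Computing $\mathbb Ef(X)^2$ under $\mathbf Q_1$ alone shows that $p=\mathbb E\max_ke^{Y(s_k)}$. As $N\to\infty$ this tends to $\mathbb ES$, where $S=\sup_{0\le s\le T}e^{Y(s)}$. By optional stopping, $y\,\mathbf P(S\ge y)=\mathbb E(e^{Y(T)}\mathbf 1_{\{S\ge y\}})$ for $y\ge1$. Hence
$$\mathbb ES=1+\mathbb E\big(e^{Y(T)}\log S\big)\ge1+\mathbb E\big(e^{Y(T)}Y(T)\big)=1+T/2.$$
So $\liminf_Nq/p\ge(1+T/2)/(1+T/16)$, which tends to $8$ as $T\to\infty$. Equation (4) yields the lower bound $1-16/3+8=11/3$. □

**Example 8.** Without monotonicity there is no bound independent of $N$. Let $m=1$ and $t_j=j/N$, and take the scaled realised variance
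$$f(X)=N\sum_j(W_{t_j}-W_{t_{j-1}})^2=X^{\mathsf T}\Sigma^{-1}X.$$
Then $h_j'(x)=2x$, so we may take $f(X)-H(X)=X^{\mathsf T}(\Sigma^{-1}-I)X$. Therefore
$$\sigma^2_{\rm MC}=2N,\qquad\sigma^2_{\rm LHSD}=2\operatorname{tr}\big((I-\Sigma)^2\big)=4\sum_{j<k}\frac jk=N(N-1).$$
With 250 dates, LHSD multiplies the limit variance by $124.5$.

## 4. Worst-case variance for the one-factor copula

Fix $\rho\in(0,1)$ and let
$$X^j=\sqrt\rho\,Z+\sqrt{1-\rho}\,\varepsilon_j,\qquad j=1,\dots,d,$$
with $Z,\varepsilon_1,\dots,\varepsilon_d$ independent and standard Normal. Write $\kappa_d$ for $\kappa(\Sigma)$, and set
$$\gamma:=\frac{2\rho}{1+2\rho},\qquad c_\rho:=\frac2{\sqrt{1+\rho^2+2\rho^3}+(1-\rho)\sqrt{1+2\rho}},\qquad A_d:=\Gamma(1-\gamma)\Big(\frac d{\sqrt{4\pi\log d}}\Big)^\gamma.$$
Unspecified constants may depend on $\rho$.

**Theorem 9.** *For every $d$ we have $\kappa_d\le1+d^\gamma$. As $d\to\infty$, $\kappa_d\sim\rho^2c_\rho A_d$.*

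We shall reduce the Theorem to a maximal inequality. Functions of one variable are given the $L^2$ norm of the standard Normal law. Define
$$\mathcal T\psi(x):=\mathbb E(\psi(Z)\mid X^1=x),\qquad\mathcal T_w\psi(z):=\mathcal T\psi\big(\sqrt\rho\,z+\sqrt{1-\rho}\,w\big),\qquad\mathcal M\psi:=\max_j|\mathcal T\psi(X^j)|.$$
We also use the unitary shifts $\mathcal S_\tau\chi(z):=e^{\tau z-\tau^2}\chi(z-2\tau)$. Given $X^1=x$, the law of $Z$ is $\mathrm N(\sqrt\rho\,x,1-\rho)$. Completing the square gives
$$\mathcal T\mathcal S_\tau\chi(x)=L(x)\,\mathcal T\chi(x-x_0),\tag{5}$$
where
$$\theta:=\sqrt\rho\,\tau,\qquad x_0:=\frac{1+\rho}\rho\,\theta,\qquad L(x):=e^{\theta x-(1+\rho)\tau^2/2}.$$
For the choice $\tau=\tau(w):=\sqrt\rho\,w/\big((1+2\rho)\sqrt{1-\rho}\big)$, the identity $1+\rho-2\rho^2=(1+2\rho)(1-\rho)$ yields
$$x_0=2\rho\theta+\sqrt{1-\rho}\,w,\qquad2\theta\sqrt{1-\rho}=\gamma w,\qquad(1+\rho)\tau^2-2\rho\theta^2=\gamma w^2/2.\tag{6}$$

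**Lemma 10.** *The operators $G_w:=e^{-\gamma w^2/4}\mathcal T_w$ satisfy $\|G_w\|^2=c_\rho$ and $\sup_w\|\partial_wG_w\|<\infty$. Moreover, $\|G_wG_{-w}^*\|\to0$ as $w\to\infty$.*

**Proof.** Equations (5) and (6) give $G_w=\mathcal S_{\rho\tau}\mathcal T_0\mathcal S_{-\tau}$ with $\tau=\tau(w)$. Under the isometry $\chi\mapsto\chi\sqrt\varphi$ onto $L^2(\mathrm dz)$, the operator $\mathcal S_\tau$ becomes translation by $2\tau$. The operator $\mathcal T_0$ acquires the kernel
$$\mathcal K(z,y)=\frac1{\sqrt{2\pi(1-\rho)}}\exp\Big(-\frac{(1-\rho+2\rho^2)z^2-4\rho zy+(1+\rho)y^2}{4(1-\rho)}\Big).$$
The quadratic form is positive definite. Rescaling $z$ and $y$ by reciprocal factors preserves the operator norm, and turns the exponent into
$$-\frac\alpha2(z^2+y^2)+\frac\rho{1-\rho}\,zy,\qquad\alpha=\frac{\sqrt{1+\rho^2+2\rho^3}}{2(1-\rho)}.$$
This symmetric kernel has the positive eigenfunction $e^{-\beta y^2/2}$, where $\beta=\sqrt{1+2\rho}/2$. The eigenvalue is $((1-\rho)(\alpha+\beta))^{-1/2}=\sqrt{c_\rho}$, and by Schur's test it equals the norm.

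The kernel of $G_w$ is $\mathcal K(z-2\rho\tau(w),y-2\tau(w))$. Its derivative in $w$ has a finite Hilbert–Schmidt norm that does not depend on $w$. Finally, $\|G_wG^*_{-w}\|=\|\mathcal T_0\mathcal S_{-2\tau}\mathcal T_0^*\|\to0$, because $\mathcal T_0$ is compact and the translations tend weakly to zero. □

Let $M:=\max_j\varepsilon_j$, and let $b=b_d>0$ solve $d\varphi(b)=b$. Then $b^2\sim2\log d$ and $e^{b^2/2}\sim d/\sqrt{4\pi\log d}$. By Mills' ratio, $b(M-b)$ converges in law to a standard Gumbel variable, and hence so does $(M^2-b^2)/2$.

Both variables are at most $(\max_j\varepsilon_j^2-b^2)/2$, which exceeds $y\ge0$ with probability at most $2e^{-y}$. Since $\gamma<1$, their exponentials of order $\gamma$ are uniformly integrable. The corresponding moment of the Gumbel law is $\Gamma(1-\gamma)$, so
$$\mathbb Ee^{\gamma M^2/2}\sim e^{-\gamma b^2/2}\,\mathbb Ee^{\gamma bM}\sim A_d.\tag{7}$$

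**Lemma 11.** *Let $B_d:=\sup_{\|\psi\|=1}\|\mathcal M\psi\|$. Then $B_d^2\le d^\gamma$, and $B_d^2\le(c_\rho+o(1))A_d$ as $d\to\infty$.*

**Proof.** Let $\|\psi\|=1$, let $\zeta$ be a further independent standard Normal variable, and put $r^2=\rho/(1+\rho)$. Then
$$\mathcal T_w\psi(z)=\mathbb E\psi\Big(\rho z+\sqrt{1-\rho^2}\,\big(rw+\sqrt{1-r^2}\,\zeta\big)\Big).$$
By [Nelson (1973)], the map $g\mapsto\mathbb Eg(r\,\cdot+\sqrt{1-r^2}\,\zeta)$ is a contraction from Gaussian $L^2$ to $L^q$, where $q=1+r^{-2}=2/\gamma$. Hence
$$\mathbb E\big((\mathcal M\psi)^2\mid Z\big)\le\Big(d\,\mathbb E\big(|\mathcal T\psi(X^1)|^q\mid Z\big)\Big)^{2/q}\le d^\gamma\,\mathbb E\big(\psi(\rho Z+\sqrt{1-\rho^2}\,\zeta)^2\mid Z\big).$$
Taking expectations proves the first bound.

For the second, Lemma 10 and Minkowski's inequality give, for every interval $I$ and $w_0\in I$,
$$\Big\|\sup_{w\in I}|G_w\psi|\Big\|\le\|G_{w_0}\psi\|+C|I|.\tag{8}$$
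We have $(\mathcal M\psi)^2=\max_je^{\gamma\varepsilon_j^2/2}|G_{\varepsilon_j}\psi(Z)|^2$. Put $\delta=b^{-1/2}$, split the maximum according to the position of $\varepsilon_j$, and use the independence of $Z$ and the $\varepsilon_j$.

- By Equation (8), indices with $|\varepsilon_j|<b-\delta$ contribute at most $Cb^2e^{\gamma(b-\delta)^2/2}=o(A_d)$ to the expectation.
- For indices with $|\varepsilon_j|>b+\delta$, bound the maximum by the sum. They contribute at most
$$2c_\rho d\int_{b+\delta}^\infty e^{\gamma w^2/2}\varphi(w)\,\mathrm dw\le\frac{2c_\rho}{1-\gamma}\,e^{\gamma b^2/2-(1-\gamma)b\delta}=o(A_d).$$
- By Equation (8), the two remaining intervals contribute at most
$$\Big((\|G_b\psi\|+2C\delta)^2+(\|G_{-b}\psi\|+2C\delta)^2\Big)\,\mathbb Ee^{\gamma M^2/2}.$$

The operator $\psi\mapsto(G_b\psi,G_{-b}\psi)$ has squared norm at most $c_\rho+\|G_bG_{-b}^*\|=c_\rho+o(1)$. All estimates are uniform in $\psi$, and Equation (7) completes the proof. □

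**Proof of Theorem 9.** Let $f$ be admissible and nondecreasing, and define $\bar H(Z):=\mathbb E(H(X)\mid Z)-\mathbb EH(X)$. The $X^j$ are independent given $Z$, so
$$\|\bar H\|^2\le\operatorname{Var}H(X)\le\|\bar H\|^2+\sum_j\operatorname{Var}h_j(X^j).$$
By the triangle inequality and Corollary 5,
$$\|\bar H\|-\sigma_{\rm MC}\le\sigma_{\rm LHSD}\le\big(\sigma^2_{\rm MC}+\|\bar H\|^2\big)^{1/2}.\tag{9}$$
For $\psi$ bounded or polynomial, put
$$v(x):=\frac1{\varphi(x)}\int_x^\infty\big(\mathcal T\psi(y)-\mathbb E\psi(Z)\big)\varphi(y)\,\mathrm dy.$$
Integration by parts and the definition of $h_j$ give
$$\mathbb E\big(\bar H(Z)\psi(Z)\big)=\sum_j\operatorname{Cov}\big(h_j(X^j),\mathcal T\psi(X^j)\big)=\sum_j\mathbb E\big(\partial_jf(X)\,v(X^j)\big).\tag{10}$$

*Upper bounds.* Let $e_l$ be the orthonormal Hermite polynomials, so that $\mathcal Te_l=\rho^{l/2}e_l$. Let $\psi=\sum_{l\ge1}a_le_l$ be a polynomial of norm one. Then $v=\sqrt\rho\,\mathcal T\psi_1$ and $v'=\rho\,\mathcal T\psi_2$, where
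$$\psi_1=\sum_{l\ge1}\frac{a_l}{\sqrt l}\,e_{l-1},\qquad\psi_2=\sum_{l\ge2}a_l\sqrt{\frac{l-1}l}\,e_{l-2}.$$
Set $V=\max_jv(X^j)$, and let $\partial_Z$ denote differentiation in $Z$ with the $\varepsilon_j$ fixed. We have $\partial_jf\ge0$ and $\sqrt\rho\sum_j\partial_jf(X)=\partial_Zf(X)$. So the right-hand side of Equation (10) is at most
$$\rho^{-1/2}\,\mathbb E\big(V\,\partial_Zf(X)\big)=\rho^{-1/2}\operatorname{Cov}\big(f(X),\,ZV-\partial_ZV\big).$$
A Hermite expansion in $Z$ shows that $\|ZV-\partial_ZV\|^2=\|V\|^2+\|\partial_ZV\|^2$. Also $|\partial_ZV|\le\sqrt\rho\max_j|v'(X^j)|$. Therefore
$$\mathbb E\big(\bar H(Z)\psi(Z)\big)\le\sigma_{\rm MC}\big(\|\mathcal M\psi_1\|^2+\rho^2\|\mathcal M\psi_2\|^2\big)^{1/2}.\tag{11}$$
As $\|\psi_1\|^2+\|\psi_2\|^2=1$, taking the supremum over $\psi$ gives $\|\bar H\|\le B_d\,\sigma_{\rm MC}$. Equation (9) and Lemma 11 yield $\kappa_d\le1+d^\gamma$.

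Now fix an integer $k$. The terms of $\psi_1$ with $l>k$ have total norm at most $k^{-1/2}$. The image under $\mathcal T$ of the other terms is bounded by $C_k(1+|x|)^k$. Hence, uniformly in $\psi$,
$$\|\mathcal M\psi_1\|\le k^{-1/2}B_d+O\big((\log d)^{k/2}\big).$$
Equations (9) and (11) and Lemma 11 give $\limsup_d\kappa_d/A_d\le(\rho^2+1/k)c_\rho$. Let $k\to\infty$.

*Lower bound.* Take $\tau=\tau(b)$, with $\theta,x_0,L$ as in Equation (5). Fix a continuous, compactly supported $\chi\ge0$ that is not identically zero, and set
$$\psi(z):=\tau\int_{-\infty}^z\mathcal S_\tau\chi(y)\,\mathrm dy=\mathcal S_\tau\chi_\tau(z),\qquad\chi_\tau(y):=\int_0^\infty e^{-u}\chi(y-u/\tau)\,\mathrm du.$$
As $d\to\infty$, $\chi_\tau\to\chi$ uniformly, so $\|\psi\|\to\|\chi\|$. The function $\psi$ is bounded, Lipschitz and nondecreasing. Thus $v\ge0$, and
$$f(x):=\mathcal T\psi\big(\max_jx^j\big)$$
is admissible and nondecreasing. By Equation (5),
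$$\mathcal T\psi(x)=L(x)\,\mathcal T\chi_\tau(x-x_0),\qquad(\mathcal T\psi)'(x)=\theta L(x)\,\mathcal T\chi(x-x_0).$$
Observe that $x_0-\theta=\theta/\rho$ and $L(x_0+y)\to\infty$. Therefore, locally uniformly in $y$,
$$\frac{\theta\,v(x_0+y)}{L(x_0+y)}=\theta\int_0^\infty\Big(e^{\theta u}\,\mathcal T\chi_\tau(y+u)-\frac{\mathbb E\psi(Z)}{L(x_0+y)}\Big)e^{-(x_0+y)u-u^2/2}\,\mathrm du\ \longrightarrow\ \rho\,\mathcal T\chi(y).\tag{12}$$

Let $X^*=\max_jX^j$. By Equation (6),
$$X^*-x_0=\sqrt\rho\,(Z-2\sqrt\rho\,\theta)+\sqrt{1-\rho}\,(M-b).\tag{13}$$
Equations (6) and (7) give $\mathbb EL(X^*)^2=e^{-\gamma b^2/2}\mathbb Ee^{\gamma bM}\sim A_d$. Let $\mathbf Q$ have density proportional to $L(X^*)^2$. Under $\mathbf Q$, the variable $Z-2\sqrt\rho\,\theta$ is standard Normal. Also $M-b\to0$ in $\mathbf Q$-probability, by the uniform integrability noted before Equation (7). So the $\mathbf Q$-law of $X^*-x_0$ tends to $\mathrm N(0,\rho)$.

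By bounded convergence,
$$\sigma^2_{\rm MC}\le\mathbb Ef(X)^2\sim A_d\|\mathcal T_0\chi\|^2.$$
By Equations (10) and (12) and Fatou's Lemma,
$$\|\bar H\|\,\|\psi\|\ge\mathbb E\big((\mathcal T\psi)'(X^*)\,v(X^*)\big)\ge(\rho-o(1))\,A_d\|\mathcal T_0\chi\|^2.$$
With Equation (9) we obtain $\liminf_d\kappa_d/A_d\ge\rho^2\|\mathcal T_0\chi\|^2/\|\chi\|^2$. Since $\mathcal T_0$ has a positive kernel, the supremum of the right-hand side over our functions $\chi$ is $\rho^2\|\mathcal T_0\|^2=\rho^2c_\rho$. □

## 5. A criterion for variance reduction

The unfavourable monotone payoffs above are functions of a maximum. For these, raising one argument can remove the sensitivity to another. The next result excludes such behaviour, and does not require $f$ itself to be monotone.

**Proposition 12.** *Suppose that $\Sigma_{jk}\ge\Sigma_{ij}\Sigma_{ik}\ge0$ for all $i,j,k$. Let $f$ be admissible, and let each $\partial_if$ have a version that is nondecreasing in every argument. Then*
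$$\sigma^2_{\rm LHSD}\le\sigma^2_{\rm MC}-\operatorname{Var}H(X).$$

**Proof.** Taking $i=j$ shows that $\Sigma$ has nonnegative entries. Each $\lambda_j^s$ is a nondecreasing function of $X$. Since $(X^k-\Sigma_{jk}X^j)_k$ is independent of $X^j$, it follows that $\tilde\lambda_j^s$ is a nondecreasing function of $X^j$.

Given $X^i$, the vector $X$ is Gaussian with covariances $\Sigma_{jk}-\Sigma_{ij}\Sigma_{ik}\ge0$. Nondecreasing functions of such a vector are nonnegatively correlated [Pitt (1982)]. Hence
$$\mathbb E\langle\lambda^s-\tilde\lambda^s,\tilde\lambda^s\rangle_\Sigma=\sum_{i,j}\Sigma_{ij}\,\mathbb E\operatorname{Cov}(\lambda_i^s,\tilde\lambda_j^s\mid X^i)\ge0.$$
Thus $\mathbb E|\lambda^s-\tilde\lambda^s|_\Sigma^2\le\mathbb E|\lambda^s|_\Sigma^2-\mathbb E|\tilde\lambda^s|_\Sigma^2$. Integrate over $s$ and apply Proposition 4. □

## 6. Applications in finance

### 6.1. *Example: A first-to-default digital*

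In the model of Section 4, let name $j$ default before maturity if $X^j>a$. The first-to-default digital pays $\mathbf 1_{\{X^*>a\}}$. This payoff is not Lipschitz. However, one minus its LHSD estimator differs by at most $d/n$ from the empirical copula at $(\Phi(a),\dots,\Phi(a))$. By [Segers (2012), Proposition 3.1 and Example 5.1], the conclusion of Proposition 2 holds for it, with $h_j(x)=\pi_j(a)\mathbf 1_{\{x>a\}}$.

**Proposition 13.** *For each $\rho\in(0,1)$ there are $c>0$ and thresholds $a=a(d)$ such that, for all large $d$, the first-to-default digital satisfies $\sigma^2_{\rm LHSD}/\sigma^2_{\rm MC}\ge c\,\kappa_d/\log d$.*

**Proof.** The density of $X^*$ at $a$ is $p(a)=d\,\varphi(a)\pi_1(a)$. The derivative of the bivariate Normal distribution function with respect to the correlation is its density. Hence
$$\|\bar H\|^2=d^2\pi_1(a)^2\operatorname{Cov}\big(\mathbf 1_{\{X^1>a\}},\mathbf 1_{\{X^2>a\}}\big)=p(a)^2\int_0^\rho\frac{e^{a^2r/(1+r)}}{\sqrt{1-r^2}}\,\mathrm dr.$$
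For $a\ge1$, the integral is at least $c\,a^{-2}e^{a^2\rho/(1+\rho)}$.

Take $a=x_0$ with $\tau=\tau(b)$, so that $a^2\rho/(1+\rho)=(1+\rho)\tau^2$. The probability of $\{|M-b|\le1/b\}$ stays bounded away from zero, so Equation (13) gives $p(a)\ge ce^{-2\rho\theta^2}$. It also gives
$$\sigma^2_{\rm MC}\le\mathbf P(X^*>a)\le\mathbb Ee^{2\theta(X^*-a)}=e^{-2\rho\theta^2}\,\mathbb Ee^{\gamma b(M-b)}\le Ce^{-2\rho\theta^2}.$$
By Equation (6), $\|\bar H\|^2/\sigma^2_{\rm MC}\ge c\,e^{\gamma b^2/2}/b^2$. The statement follows from $\sigma_{\rm LHSD}\ge\|\bar H\|-\sigma_{\rm MC}$ and Theorem 9. □

The reason for the loss is that LHSD in effect subtracts a multiple of the *number* of defaults from the payoff. In a large basket, the variance of that number is driven by rare scenarios with many defaults, in which the payoff is still only one.

### 6.2. *Example: An Asian basket option*

Let $S^a_t=S^a_0\exp((r-\sigma_a^2/2)t+\sigma_aW_t^a)$, $a=1,\dots,m$, with $S_0^a,\sigma_a>0$. Assume that the Brownian motions have a common correlation $\rho\in[0,1)$. Given positive weights $w_{a,j}$ and a strike $K$, the Asian basket call pays $\big(\sum_{a,j}w_{a,j}S^a_{t_j}-K\big)^+$.

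**Corollary 14.** *In this model, $\sigma^2_{\rm LHSD}<\sigma^2_{\rm MC}$ for the Asian basket call, for every strike, every number of assets and every set of dates.*

**Proof.** The payoff is an admissible function of the $X^{a,j}$. Each partial derivative is a positive multiple of $S^a_{t_j}$ times the indicator of exercise, so it is nondecreasing. The condition of Proposition 12 holds for $R$, because $\rho\ge\rho^2$. It holds for the matrix $(e^{-|\log t_j-\log t_k|/2})_{j,k}$ by the triangle inequality. Hence it holds for their Kronecker product $\Sigma$. Finally, $\operatorname{Var}H(X)>0$, since $H$ is strictly increasing. □

The example of [Packham and Schmidt (2009), Section 7.2] has ten assets, 250 dates and $\rho=0.4$. Corollary 14 proves that LHSD reduces the limit variance there, as their simulations indicate. In that model $\|R\|=4.6$. By Theorem 6, no admissible monotone payoff, such as a fixed-strike lookback call on the basket, can lose more than a factor of 23, however many dates are added.

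## Appendix A. Proof of Proposition 2

We follow the usual linearisation and truncation argument for rank statistics. It suffices to show that
$$\Delta_n(f):=\frac1{\sqrt n}\sum_i\big(f(\hat X_i)-f(X_i)+H(X_i)-\mathbb EH(X)\big)\xrightarrow{\mathbf P}0.\tag{A.1}$$
Write $U_i^j=\Phi(X_i^j)$ and $V_i^j=V_{i,n}^j$, and recall that $\max_i|V_i-U_i|=O_{\mathbf P}(n^{-1/2})$.

Suppose first that $f$ has compact support. Then $g=f\circ\Phi^{-1}$, with $\Phi^{-1}$ applied componentwise and $g$ extended by zero, is Lipschitz. The function
$$\omega(u,\delta):=\sup_{0<|e|\le\delta}\frac{|g(u+e)-g(u)-\nabla g(u)\cdot e|}{|e|}$$
is bounded. By Rademacher's Theorem it tends to zero as $\delta\to0$, for a.e. $u$. Thus $\mathbb E\omega(U_1,Cn^{-1/2})\to0$ for every $C$, and
$$\frac1{\sqrt n}\sum_i\big(g(V_i)-g(U_i)\big)=\sum_j\frac1{n^{3/2}}\sum_{i,k}\partial_jg(U_i)\big(\mathbf 1_{\{U_k^j\le U_i^j\}}-U_i^j\big)+o_{\mathbf P}(1).$$
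Each double sum is a $V$-statistic with bounded kernel. For $i\ne k$, the conditional mean of the kernel given $U_i$ is zero. Given $U_k$ it is
$$\int_0^1(h_j\circ\Phi^{-1})'(u)\big(\mathbf 1_{\{U_k^j\le u\}}-u\big)\,\mathrm du=\mathbb Eh_j(X^j)-h_j(X_k^j).$$
Hoeffding's decomposition gives (A.1).

For general $f$, let $\chi_r$ be a $1$-Lipschitz function with values in $[0,1]$, equal to one on $\{|x|\le r\}$ and to zero on $\{|x|\ge r+1\}$. Set $f_r=(1-\chi_r)f$. Since $\Delta_n$ is linear, it remains to control $\Delta_n(f_r)$.

Put $w(u)=u(1-u)$. Uniformly in $r$, the growth condition implies
$$|\partial_j(f_r\circ\Phi^{-1})(u)|\le C\,w(u^j)^{-1}\prod_lw(u^l)^{-1/(8d)}.$$
The weighted and linear bounds for the uniform empirical process [Shorack and Wellner (1986), Chapters 10 and 11] give
$$\max_{i,j}\frac{\sqrt n\,|V_i^j-U_i^j|}{w(U_i^j)^{1/4}}=O_{\mathbf P}(1),\qquad\max_{i,j}\frac{w(U_i^j)}{w(V_i^j)}=O_{\mathbf P}(1).$$
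With probability tending to one, $|X_i|<r-1$ implies $|\hat X_i|<r$ for all $i$. On this event, integration along the segments from $U_i$ to $V_i$ and concavity of $w$ give
$$\frac1{\sqrt n}\sum_i|f_r(\hat X_i)-f_r(X_i)|\le O_{\mathbf P}(1)\,\frac1n\sum_{i,j}w(U_i^j)^{-7/8}\,\mathbf 1_{\{|X_i|\ge r-1\}}.$$
The factor $O_{\mathbf P}(1)$ does not depend on $r$. The expectation of the average does not depend on $n$, and tends to zero as $r\to\infty$.

Lastly, by the Gaussian Poincaré inequality and Jensen's inequality, the additive correction of $f_r$ has variance at most $d\,\mathbb E|\nabla f_r(X)|^2$, which tends to zero. Hence $\lim_r\limsup_n\mathbf P(|\Delta_n(f_r)|>\epsilon)=0$ for every $\epsilon>0$, and (A.1) follows. □
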